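\documentclass[11pt]{amsart}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}

\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathcal{E}}

\begin{document}

\title{Sharp anti-concentration inequalities for sums of log-concave variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how concentrated a sum of independent log-concave random variables with prescribed variances can be. On the real line, fix $\ell<\sqrt{12}$ and suppose that each summand carries a sufficiently small share of the total variance $\sigma^2$. We prove that exponential summands with suitable signs are then the only maximizers of the maximum of the density, and of the L\'evy concentration function at every length up to $\ell\sigma$. The threshold $\sqrt{12}$ is sharp. On the integers we prove a Littlewood--Offord inequality for arbitrary variances, which geometric variables attain whenever the variances come in equal pairs. We also solve the Erd\H{o}s--Moser problem exactly for an even number of log-concave summands with a common variance and distinct non-zero coefficients.
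\end{abstract}
\maketitle

\section{Introduction}

This article concerns the largest mass that a sum of independent log-concave variables can place on a point or an interval, when only the variances of the summands are known. We write $M(X)$ for the essential supremum of the density of $X$, with respect to the Lebesgue or the counting measure, and
\[
Q(X;\lambda)\coloneqq\sup_{x\in\R}\PP(x\le X\le x+\lambda)
\]
for the L\'evy concentration function. Throughout, $\Ex,\Ex_1,\Ex_2,\dots$ are independent standard exponential variables. We begin with the real line.

\begin{thm}\label{thm:line}
For every $0<\ell<\sqrt{12}$ there exists $\varepsilon>0$ with the following property. Let $X_1,\dots,X_n$ be independent log-concave variables on $\R$ with variances $\sigma_i^2$, let $\sigma^2=\sum_i\sigma_i^2$, and suppose that $\max_i\sigma_i\le\varepsilon\sigma$. Then
\begin{equation}\label{eq:M}
M\Big(\sum_{i=1}^nX_i\Big)\le\max_{\theta\in\{-1,1\}^n}M\Big(\sum_{i=1}^n\theta_i\sigma_i\Ex_i\Big),
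\end{equation}
and for every $0<\lambda\le\ell\sigma$,
\begin{equation}\label{eq:Q}
Q\Big(\sum_{i=1}^nX_i;\lambda\Big)\le\max_{\theta\in\{-1,1\}^n}Q\Big(\sum_{i=1}^n\theta_i\sigma_i\Ex_i;\lambda\Big).
\end{equation}
The same comparison holds for the $L^\alpha$ norm of the density, $1<\alpha<\infty$, with $\varepsilon$ depending only on $\alpha$. In each case, equality forces every $X_i$ to be exponential up to translation and reflection.
\end{thm}

The inequalities have no error term, and the variances need not be comparable to one another. The statement is false for every $\ell>\sqrt{12}$, by Proposition \ref{prop:sharp}.

For one variable, with no smallness assumption, \eqref{eq:M} reads $M^2(X)\Var(X)\le1$; see Fradelizi \cite{Fr} and Bobkov--Chistyakov \cite{BC}. Its sharp form on $\Z$ is due to Jakimiuk--Murawski--Nayar--S{\l}obodianiuk \cite{JMNS}, and the one-variable inequality for $L^\alpha$ norms is due to Melbourne--Nayar--Roberto \cite{MNR}. Our starting point is the paper of Gaxiola--Melbourne--Pigno--Pollard \cite{GMPP}, who extended the first two results by comparing a log-concave law with an asymmetric Laplace law in the convex order.

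Such inequalities have been used to bound concentration functions of sums \cite{BC,BMM}, but they lose a constant factor there. They bound the left side of \eqref{eq:M} by $1/\sigma$, while for small summands it is close to $1/(\sqrt{2\pi}\sigma)$. Theorem \ref{thm:line} may be compared with Rogozin's theorem \cite{Ro}, in which the maxima $M(X_i)$ are prescribed instead of the variances and uniform summands are extremal. Fu and Li \cite{FL} proved a reverse of Rogozin's theorem for two log-concave summands.

On the integers the corresponding question is the Littlewood--Offord problem, solved for symmetric Bernoulli variables by Erd\H{o}s \cite{Er}. Here we need no smallness assumption.

\begin{thm}\label{thm:LO}
For independent log-concave variables $X_1,\dots,X_n$ on $\Z$ with variances $\sigma_i^2$, and non-zero real numbers $a_1,\dots,a_n$,
\begin{equation}\label{eq:LO}
\sup_{x\in\R}\PP\Big(\sum_{i=1}^na_iX_i=x\Big)\le\frac1{2\pi}\int_{-\pi}^{\pi}\prod_{i=1}^n\frac{1}{\sqrt{1+4\sigma_i^2\sin^2(t/2)}}\,dt.
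\end{equation}
If $n$ is even and $\sigma_{2i-1}=\sigma_{2i}$ for all $i\le n/2$, equality holds for geometric $X_i$ and $a_i=(-1)^i$.
\end{thm}

Marsiglietti and Melbourne \cite{MM} bounded the left side of \eqref{eq:LO}, for finitely supported variables, by $(1+c\sum_i\sigma_i^2)^{-1/2}$, with $c=1$ in general and $c=2$ for symmetric variables. Madiman--Melbourne--Roberto \cite{MMR} had obtained $c=2$ for Bernoulli variables by Fourier methods. Theorem \ref{thm:LO} gives the exact optimum for paired variances. It also gives $c=2$ without symmetry as soon as no summand carries more than half of the variance, and the exact maximum of the collision probability for all $n$ and all variances; see Corollary \ref{cor:LO}. The role of alternating signs for an even number of identically distributed summands was shown by Ju\v{s}kevi\v{c}ius and Kurauskas \cite{JK}.

Erd\H{o}s and Moser asked what happens when the coefficients are distinct. For $2k+1$ symmetric Bernoulli variables, Stanley \cite{St} proved that the coefficients $-k,\dots,k$ are extremal. We obtain the exact answer when one also maximizes over log-concave laws.

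\begin{thm}\label{thm:EM}
For independent log-concave variables $X_1,\dots,X_{2k}$ on $\Z$ with variances at least $v>0$, and distinct non-zero real numbers $a_1,\dots,a_{2k}$,
\begin{equation}\label{eq:EM}
\sup_{x\in\R}\PP\Big(\sum_{i=1}^{2k}a_iX_i=x\Big)\le\frac1{2\pi}\int_{-\pi}^{\pi}\prod_{j=1}^k\frac{1}{1+4v\sin^2(jt/2)}\,dt.
\end{equation}
Equality holds for geometric variables of variance $v$ and the coefficients $\pm1,\dots,\pm k$.
\end{thm}

Discarding a summand cannot decrease the left side. Hence the same bound holds for $2k+1$ variables with distinct real coefficients, zero allowed, and it is attained at $-k,\dots,k$.

Some cases remain open. The number $\varepsilon$ in Theorem \ref{thm:line} comes from a compactness argument and is not explicit. We do not know whether the smallness assumption is needed for \eqref{eq:M}; it is not needed when $n\le2$ or when the variances come in equal pairs. For unpaired variances on $\Z$ we do not claim that \eqref{eq:LO} is attained.

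The paper is organized as follows. Section \ref{sec:def} fixes notation and states two inequalities for a single variable. Theorem \ref{thm:line} is proved in Section \ref{sec:line}, and Theorems \ref{thm:LO} and \ref{thm:EM} in Section \ref{sec:int}. Section \ref{sec:laplace} proves the two inequalities of Section \ref{sec:def} by comparison with Laplace distributions.

\section{Definitions}\label{sec:def}

A random variable is log-concave on $\R$ if it has a density whose logarithm is concave. It is log-concave on $\Z$ if its support is an interval of integers and its mass function satisfies $p(k)^2\ge p(k-1)p(k+1)$ for all $k$.

\begin{definition}
A random variable is \emph{standardized} if it is log-concave on $\R$ with mean $0$ and variance $1$. We write $Z\coloneqq\Ex-1$, so that $Z$ is standardized, $\E Z^3=2$ and $\E Z^4=9$.
\end{definition}

We use the following classical facts; see \cite{SW} for background. Sums of independent log-concave variables are log-concave. If $Y$ is log-concave on $\R$, its distribution function is log-concave and $y\mapsto\E[Y-y\mid Y>y]$ is non-increasing. Standardized densities are bounded by $Ce^{-c|x|}$, with absolute constants $C,c>0$. The standardized laws form a compact set for convergence in distribution, and all moments are continuous on it.

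As in \cite{GMPP}, $X\prec_1Y$ means that $\E u(X)\le\E u(Y)$ for non-decreasing $u$. This holds if the density of $Y$ is the density of $X$ multiplied by a non-decreasing function, because the two densities then cross once.

A geometric variable $G$ has $\PP(G=k)=(1-q)q^k$ for $k\ge0$. If its mean is $m$, then $\Var(G)=m(1+m)$ and $\E e^{itG}=(1+m-me^{it})^{-1}$. Thus for $\Var(G)=v$,
\[
|\E e^{itG}|=\phi_v(t)\coloneqq\big(1+4v\sin^2(t/2)\big)^{-1/2}.
\]

The next two statements are proved in Section \ref{sec:laplace}. The inequality in the first is known (see Eitan \cite{Ei}); we include a proof because we need the equality case.

\begin{lem}\label{lem:kurtosis}
If $X$ is standardized then $\E X^4\le9$, with equality only if $X$ is distributed as $Z$ or $-Z$.
\end{lem}

\begin{prop}\label{prop:fourier}
If $X$ is log-concave on $\Z$ with variance $v$, then $|\E e^{itX}|\le\phi_v(t)$ for all $t\in\R$.
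\end{prop}

If $X$ is log-concave on $\R$, then $\lfloor NX\rfloor$ is log-concave on $\Z$. Applying Proposition \ref{prop:fourier} to it at $t/N$ and letting $N\to\infty$ gives
\begin{equation}\label{eq:fourierR}
|\E e^{itX}|\le\big(1+t^2\Var(X)\big)^{-1/2}.
\end{equation}
In the proof of Theorem \ref{thm:line} this serves only to provide a dominating function. Finally, concavity of the logarithm gives
\begin{equation}\label{eq:product}
\prod_i(1+cv_i)\ge(1+cv)^{\sum_iv_i/v}\qquad\text{for } c\ge0,\ v>0,\ 0\le v_i\le v.
\end{equation}

\section{Lebesgue measure}\label{sec:line}

We replace the summands one at a time, as in Lindeberg's proof of the central limit theorem. A Taylor expansion shows that a summand which cannot be improved is close to an exponential. It cannot show that the summand is exactly exponential, since a perturbation far out in the tail has an effect smaller than the error of the expansion. For that step we use an exact formula.

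\begin{lem}\label{lem:kernel}
Let $X$ be standardized, let $F$ be the distribution function of $Y=X+1$, and let $m(y)=\E[Y-y\mid Y>y]$, with $m(y)=0$ when $F(y)=1$. Define
\[
\kappa(y)=\begin{cases}-F(y)-\int_{-\infty}^yF(u)\,du,&y<0,\\ (1-F(y))(1-m(y)),&y\ge0.\end{cases}
\]
For $\psi\in C^2(\R)$ with $\psi''$ of polynomial growth,
\begin{equation}\label{eq:kernel}
\E\psi(Z)-\E\psi(X)=\int_\R\E[\psi''(y+Z)]\,\kappa(y)\,dy.
\end{equation}
If $X$ is not distributed as $Z$, then $\int\kappa_+=\int\kappa_->0$, and there exists $y_*\ge0$ such that $\kappa\le0$ on $(-\infty,y_*)$ and $\kappa\ge0$ on $(y_*,\infty)$. In particular every standardized $X$ has $|\E X^3|\le2$.
\end{lem}

\begin{proof}
Let $K(y)=\E(\Ex-y)_+-\E(Y-y)_+$. Since $\E Y=\E\Ex$, the functions $K$ and $K'$ decay exponentially at both ends, and Taylor's formula gives
\[
\E\psi(Z)-\E\psi(X)=\int\psi''(y-1)K(y)\,dy.
\]
The function $\omega(y)=\E\psi''(y+Z)$ satisfies $\omega(y)-\omega'(y)=\psi''(y-1)$. After integration by parts the right side is therefore $\int\omega\,(K+K')$. We have $K(y)=-\int_{-\infty}^yF$ for $y<0$, and $K(y)=e^{-y}-\int_y^\infty(1-F)$ for $y\ge0$. Hence $K+K'=\kappa$, which proves \eqref{eq:kernel}.

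Taking $\psi(x)=x^2$ gives $\int\kappa=0$. By \eqref{eq:kernel}, $\kappa$ vanishes almost everywhere only if $X$ is distributed as $Z$. Otherwise $y_*$ exists because $m$ is non-increasing, and $\psi(x)=x^3$ gives $2-\E X^3=6\int(y-y_*)\kappa(y)\,dy\ge0$. The same argument applies to $-X$.
\end{proof}

\begin{definition}
A function $g\in C^4(\R)$ is \emph{peaked} if its derivatives of orders $2$, $3$ and $4$ are bounded, $g^{(4)}(0)>0$, and $\inf_{|x|\ge\delta}g''(x)>g''(0)$ for every $\delta>0$.
\end{definition}

Let $\varphi$ be the standard Gaussian density, and let $U$ be uniform on $[-\frac12,\frac12]$ and independent of all other variables. The number $\sqrt{12}$ enters through the following computation.

\begin{lem}\label{lem:peaked}
Let $g(x)=\E\varphi(x+\lambda U)$, where $\lambda\ge0$. Then $g''(0)<0$. If $\lambda<\sqrt{12}$ then $g$ is peaked, and if $\lambda>\sqrt{12}$ then $g^{(4)}(0)<0$.
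\end{lem}

\begin{proof}
With $z=\lambda/2$,
\[
g''(x)=\frac{\varphi'(x+z)-\varphi'(x-z)}{2z}=-\varphi(z)e^{-x^2/2}\Big(1+\sum_{k\ge1}\frac{z^{2k-2}(z^2-2k)}{(2k)!}x^{2k}\Big),
\]
and the last expression is also valid for $z=0$. Hence $g''(0)=-\varphi(z)$ and $g^{(4)}(0)=(3-z^2)\varphi(z)$. If $z^2<3$, the bracket is at most $1+x^2/2$, so $g''(x)>g''(0)$ for $x\ne0$. Finally $g''(x)\to0$ as $|x|\to\infty$.
\end{proof}

The main step is the following.

\begin{prop}\label{prop:one}
Let $g$ be peaked. Let $g_j\in C^4(\R)$ satisfy $g_j''\to g''$ and $g_j^{(4)}\to g^{(4)}$ uniformly on $\R$, and let $s_j>0$ tend to $0$. Then for all large $j$, every standardized $X$ not distributed as $Z$ or $-Z$ satisfies
\[
\E g_j(s_jX)<\max\big\{\E g_j(s_jZ),\ \E g_j(-s_jZ)\big\}.
\]
\end{prop}

\begin{proof}
Multiplying by a positive constant, we assume $g^{(4)}(0)=2$. Put $\psi_j(x)=s_j^{-4}g_j(s_jx)$ and $\gamma_j=\psi_j'''(0)$. For large $j$ the functions $\psi_j^{(4)}$ are uniformly bounded, and they converge to $2$ locally uniformly. The numbers $\gamma_j$ need not be bounded. If the proposition is false, then along a subsequence there are standardized $X_j$, none distributed as $\pm Z$, with
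\begin{equation}\label{eq:contra}
\E\psi_j(X_j)\ge\max\{\E\psi_j(Z),\ \E\psi_j(-Z)\}.
\end{equation}

\emph{Step 1: the $X_j$ approach an exponential.} By Taylor's formula and the uniform tail bound,
\begin{equation}\label{eq:taylor}
\E\psi_j(X)=\psi_j(0)+\tfrac12\psi_j''(0)+\tfrac16\gamma_j\E X^3+\tfrac1{12}\E X^4+o(1),
\end{equation}
uniformly over standardized $X$. Thus \eqref{eq:contra} gives
\[
2\big(2|\gamma_j|-\gamma_j\E X_j^3\big)+\big(9-\E X_j^4\big)\le o(1).
\]
Both terms are non-negative by Lemmas \ref{lem:kernel} and \ref{lem:kurtosis}, so both tend to $0$. By compactness and Lemma \ref{lem:kurtosis}, a subsequence of the $X_j$ converges in distribution to $Z$ or to $-Z$. Reflecting $X_j$, $g_j$ and $g$ if necessary, we assume $X_j\to Z$. Then $\E X_j^3\to2$, and the convergence of the first term forces $\liminf\gamma_j\ge0$.

\emph{Step 2: the test function.} Let $\omega_j(y)=\E[\psi_j''(y+Z)-\psi_j''(Z)]$ and $\beta_j=\omega_j'(0)$. The function $\psi_j'''(x)-\gamma_j$ is bounded by $C|x|$ and tends to $2x$. Since $\E Z=0$, it follows that $\beta_j=\gamma_j+o(1)$. Likewise $\omega_j''$ is uniformly bounded and tends to $2$ locally uniformly. Therefore
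\begin{equation}\label{eq:omega}
\omega_j(y)=\beta_jy+\eta_j(y),\qquad\liminf\beta_j\ge0,\qquad|\eta_j(y)|\le Cy^2,
\end{equation}
where $\eta_j(y)\to y^2$ and $\eta_j'(y)\to2y$ locally uniformly.

We claim that for each fixed $R>0$ and all large $j$,
\begin{equation}\label{eq:far}
\omega_j(y)\ge\omega_j(R)\qquad\text{for all }y\ge R.
\end{equation}
Consider
\[
\Omega_j(x)\coloneqq s_j^2\omega_j(x/s_j)=\E[g_j''(x+s_jZ)-g_j''(s_jZ)].
\]
Then $\Omega_j\to g''-g''(0)$ uniformly on $\R$, and $\Omega_j''\to g^{(4)}$ locally uniformly. Choose $\delta>0$ with $g^{(4)}>0$ on $[0,\delta]$. For large $j$ the function $\omega_j$ is convex on $[0,\delta/s_j]$, and $\omega_j'(R)=\beta_j+2R+o(1)>0$. This proves \eqref{eq:far} for $y\le\delta/s_j$. Since $g$ is peaked, $\Omega_j$ is bounded below on $[\delta,\infty)$ by a fixed positive constant for large $j$, while $\Omega_j(s_jR)\to0$. This proves \eqref{eq:far} for the remaining $y$.

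\emph{Step 3: the kernel.} Let $F_j,m_j,\kappa_j$ be associated with $X_j$ by Lemma \ref{lem:kernel}, and let $y_j$ be the point at which $\kappa_j$ changes sign. Let $A_j$ and $B_j$ have densities proportional to $(\kappa_j)_-$ and $(\kappa_j)_+$, so that $A_j\le y_j\le B_j$. By \eqref{eq:kernel} and \eqref{eq:contra},
\begin{equation}\label{eq:AB}
\E\omega_j(B_j)\le\E\omega_j(A_j).
\end{equation}

Let $T_j$ have density proportional to $1-F_j$ on $(0,\infty)$. These variables have uniformly exponential tails and converge in distribution to $\Ex$. The factor $(1-m_j)_+$ is non-decreasing and $(m_j-1)_+$ is non-increasing, so $(A_j)_+\prec_1T_j\prec_1B_j$. Together with $(A_j)_+\le y_j\le B_j$, this gives
\begin{equation}\label{eq:order}
(A_j)_+\prec_1T_j\wedge y_j,\qquad T_j\vee y_j\prec_1B_j.
\end{equation}

The negative part of $A_j$ is negligible. It vanishes if $F_j(0)=0$. Otherwise put $\rho_j=\log(F_j(1)/F_j(0))$, which tends to infinity because $X_j\to Z$. Log-concavity gives $F_j(y-u)\le e^{-\rho_ju}F_j(y)$ for $y\le0\le u$. The same inequality then holds for $|\kappa_j|$ on $(-\infty,0)$, and so $\PP(A_j<-u)\le e^{-\rho_ju}$. Thus $\E(A_j)_-^2\to0$, and the $A_j$ have uniformly exponential tails on both sides.

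\emph{Step 4: the contradiction.} Pass to a subsequence with $y_j\to y\in[0,\infty]$. By \eqref{eq:order}, for $d=1,2$ and every $R>0$,
\[
\liminf_j\big(\E(B_j\wedge R)^d-\E A_j^d\big)\ge\E\big[((\Ex\vee y)\wedge R)^d-(\Ex\wedge y)^d\big].
\]
As $R\to\infty$ the right side increases to $\E|\Ex^d-y^d|\in(0,\infty]$. Fix $R$ for which it is positive for both values of $d$. By \eqref{eq:far}, \eqref{eq:omega} and the tail bounds for $A_j$,
\begin{align*}
\E\omega_j(B_j)-\E\omega_j(A_j)&\ge\E\omega_j(B_j\wedge R)-\E\omega_j(A_j)\\
&=\beta_j\big(\E(B_j\wedge R)-\E A_j\big)+\big(\E(B_j\wedge R)^2-\E A_j^2\big)+o(1).
\end{align*}
For large $j$ the factor multiplying $\beta_j$ is positive and bounded, so the first term is at least $-o(1)$. The second term is bounded below by a positive constant. This contradicts \eqref{eq:AB}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:line}]
We may assume that the $X_i$ are centered and $\sigma=1$. Since $Q(S;\lambda)=\lambda M(S+\lambda U)$, both \eqref{eq:M} and \eqref{eq:Q} concern the functional $M(S+\lambda U)$, with $0\le\lambda\le\ell$.

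It suffices to prove the following for small $\varepsilon$: if $X_1$ is not distributed as $\pm\sigma_1Z$, then replacing it by one of $\pm\sigma_1Z$ strictly increases the functional. Such a replacement preserves the hypotheses, so it can be applied to each summand in turn. This gives the inequality and the statement about equality.

Suppose that this claim fails along a sequence of sums $S_j=s_jY_j+R_j$ whose largest summand variance tends to $0$. Here $s_jY_j$ is the first summand, $Y_j$ is standardized and not distributed as $\pm Z$, and $R_j$ is the sum of the other summands. Let $r_j$ be the density of $R_j$. Lyapunov's central limit theorem gives $\E e^{itR_j}\to e^{-t^2/2}$. For large $j$ all summand variances are at most $1/36$ and $\Var(R_j)\ge1/2$, so \eqref{eq:fourierR} and \eqref{eq:product} give
\begin{equation}\label{eq:dom}
|\E e^{itR_j}|\le(1+t^2/36)^{-9}.
\end{equation}
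By Fourier inversion and dominated convergence, $r_j\to\varphi$ uniformly, together with its first four derivatives.

We may assume that the lengths $\lambda_j$ converge to some $\lambda\in[0,\ell]$. Put $b_j(x)=\E r_j(-x-\lambda_jU)$. For standardized $X$ independent of $R_j$,
\[
M(s_jX+R_j+\lambda_jU)=\max_x\E b_j(x+s_jX).
\]
Let $x_j$ attain this maximum for $X=Y_j$. The functions $x\mapsto\E b_j(x+s_jY_j)$ converge uniformly to the function $g$ of Lemma \ref{lem:peaked}, which is even and strictly decreasing on $[0,\infty)$. Hence $x_j\to0$, and $g_j=b_j(x_j+\cdot)$ satisfies the hypotheses of Proposition \ref{prop:one}. For large $j$, one of the two replacements therefore strictly increases the functional, a contradiction.

For the $L^\alpha$ norm, let $h_j$ be the density of $S_j$ and take instead
\[
g_j(x)=\int h_j^{\alpha-1}(y)\,r_j(y-x)\,dy.
\]
We have $h_j\to\varphi$ uniformly and $h_j(y)\le Ce^{-c|y|}$, so $h_j^{\alpha-1}\to\varphi^{\alpha-1}$ in $L^1$. Thus $g_j$ converges uniformly, with four derivatives, to a positive multiple of a centered Gaussian density. This limit is peaked, by Lemma \ref{lem:peaked} with $\lambda=0$ and rescaling. By Proposition \ref{prop:one}, for large $j$ the density $\tilde h_j$ of one of $R_j\pm s_jZ$ satisfies $\int h_j^{\alpha-1}\tilde h_j>\int h_j^\alpha$. H\"older's inequality gives $\|\tilde h_j\|_\alpha>\|h_j\|_\alpha$, again a contradiction.
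\end{proof}

\begin{prop}\label{prop:sharp}
Fix $\lambda>\sqrt{12}$ and let $\sigma_1=\dots=\sigma_n=n^{-1/2}$. For all large $n$ there are independent log-concave variables with these standard deviations for which \eqref{eq:Q} fails.
\end{prop}

\begin{proof}
Put $s=n^{-1/2}$ and choose signs that maximize the right side of \eqref{eq:Q}. By reflection we may take $\theta_1=1$. Let $R_n=s\sum_{i\ge2}\theta_i(\Ex_i-1)$, and define $b_n,x_n,g_n$ as in the preceding proof, with first summand $sZ$. Again $x_n\to0$ and $g_n\to g$ with four derivatives, but now $g^{(4)}(0)<0$.

The argument of $\E e^{itZ}$ is $\arctan t-t$, so the argument of $\E e^{itR_n}$ is at most $s|t|^3/3$ in absolute value. Fourier inversion and \eqref{eq:dom} give $b_n'(0)=O(s)$ and $b_n'''(0)=O(s)$. The equation $\E b_n'(x_n+sZ)=0$ gives $b_n'(x_n)=O(s)$. Since $g''(0)<0$, it follows that $x_n=O(s)$, and hence $g_n'''(0)=O(s)$.

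Expanding as in \eqref{eq:taylor}, we obtain for each fixed standardized $X$
\[
\frac{\E g_n(sX)-\E g_n(sZ)}{s^4}\ge\frac{|g^{(4)}(0)|}{24}(9-\E X^4)-C\,|2-\E X^3|-o(1),
\]
where $C$ depends only on $\lambda$. Let $X$ be the standardization of $\Ex$ conditioned on $\{\Ex\le T\}$. As $T\to\infty$, conditioning lowers the $d$-th moment of $\Ex$ by $(1+o(1))T^de^{-T}$. Thus $9-\E X^4\sim T^4e^{-T}$, while $2-\E X^3=O(T^3e^{-T})$. Fix $T$ large. For all large $n$, replacing $sZ$ by $sX$ then strictly increases the concentration function.
\end{proof}

We close the section with the two further cases in which \eqref{eq:M} needs no smallness assumption. If the variances come in equal pairs, Fourier inversion and \eqref{eq:fourierR} bound its left side by $\frac1{2\pi}\int\prod_i(1+\sigma_i^2t^2)^{-1/2}dt$. This is the density at $0$ of the exponential sum with opposite signs in each pair.

For $n=2$ we use the theorem of \cite{MNR} that, at fixed variance, the exponential maximizes the $L^\alpha$ norm of a log-concave density for every $\alpha>1$. Apply H\"older's inequality to the convolution of the two densities, with exponents $1+\sigma_1/\sigma_2$ and $1+\sigma_2/\sigma_1$. This gives
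\[
M(X_1+X_2)\le\frac1{\sigma_1+\sigma_2}=M(\sigma_1\Ex_1-\sigma_2\Ex_2).
\]

\section{The counting measure}\label{sec:int}

In Theorems \ref{thm:LO} and \ref{thm:EM} we may assume that the coefficients are integers, as in \cite{MMR,MM}. Indeed, the group generated by the $a_i$ is isomorphic to some $\Z^d$, so it has a homomorphism to $\Z$ that is injective on $\{0,a_1,\dots,a_n\}$. Applying this map to the sum cannot decrease its largest atom. For integer coefficients, Fourier inversion and Proposition \ref{prop:fourier} give
\begin{equation}\label{eq:inversion}
\sup_x\PP\Big(\sum_ia_iX_i=x\Big)\le\frac1{2\pi}\int_{-\pi}^\pi\prod_i\phi_{v_i}(a_it)\,dt,\qquad v_i=\Var(X_i).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:LO}]
Each map $t\mapsto a_it$ preserves the Lebesgue measure on the circle $\R/2\pi\Z$. The superlevel sets of the functions $\phi_{v_i}$ are arcs centered at $0$, and so they are nested. By the layer-cake formula,
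\begin{align*}
\int_{-\pi}^\pi\prod_i\phi_{v_i}(a_it)\,dt&=\int_{[0,1]^n}\Big|\bigcap_i\{t:\phi_{v_i}(a_it)>y_i\}\Big|\,dy\\
&\le\int_{[0,1]^n}\min_i\big|\{\phi_{v_i}>y_i\}\big|\,dy=\int_{-\pi}^\pi\prod_i\phi_{v_i}(t)\,dt.
\end{align*}
Together with \eqref{eq:inversion} this proves \eqref{eq:LO}.

The difference of two independent geometric variables of variance $v$ has characteristic function $\phi_v^2$. For paired variances, the right side of \eqref{eq:LO} is therefore the probability that the alternating sum of geometric variables vanishes.
\end{proof}

\begin{cor}\label{cor:LO}
In the setting of Theorem \ref{thm:LO}, put $S=\sum_ia_iX_i$ and $\sigma^2=\sum_i\sigma_i^2$. Let $G_i$ be independent geometric variables with variances $\sigma_i^2$. Then
\[
\sum_x\PP(S=x)^2\le\sum_x\PP(G_1+\dots+G_n=x)^2.
\]
If moreover $\max_i\sigma_i^2\le\sigma^2/2$, then $\sup_x\PP(S=x)\le(1+2\sigma^2)^{-1/2}$.
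\end{cor}

\begin{proof}
For the first inequality, apply Theorem \ref{thm:LO} to $S-S'$, where $S'$ is an independent copy of $S$, and use Parseval's identity. For the second, \eqref{eq:product} with $v=\sigma^2/2$ bounds the integrand in \eqref{eq:LO} by $(1+2\sigma^2\sin^2(t/2))^{-1}$, whose mean value is $(1+2\sigma^2)^{-1/2}$.
\end{proof}

For distinct coefficients we use a theorem of Stanley \cite{St}; see also Proctor \cite{Pr}. Let $\mathcal L(N,2k)$ be the set of integer sequences $0\le i_1\le\dots\le i_N\le2k$, ordered coordinatewise. This poset is rank-symmetric, rank-unimodal and Sperner. In particular, no antichain in it is larger than the middle level $\{i_1+\dots+i_N=Nk\}$.

\begin{proof}[Proof of Theorem \ref{thm:EM}]
Order the integer coefficients so that $|a_1|\le\dots\le|a_{2k}|$. Each absolute value occurs at most twice, so those with odd index are distinct, and so are those with even index. Since $\phi_{v_i}\le\phi_v$, \eqref{eq:inversion} and the Cauchy--Schwarz inequality bound the left side of \eqref{eq:EM} by
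\[
I(B)\coloneqq\frac1{2\pi}\int_{-\pi}^\pi\prod_{b\in B}\phi_v^2(bt)\,dt
\]
for some set $B$ of $k$ positive integers. It remains to prove $I(B)\le I(\{1,\dots,k\})$.

List the elements of $B\cup\{0\}\cup(-B)$ as $c_0<\dots<c_{2k}$, and let $G_0,\dots,G_{2k}$ be independent geometric variables of variance $v$. Then
\[
I(B)=\PP\Big(\sum_{i=0}^{2k}c_iG_i=0\Big).
\]
Condition on $\sum_iG_i=N$. The vector $(G_i)$ is then uniform on the non-negative integer vectors with sum $N$. Encode it by the non-decreasing sequence in which $i$ occurs $G_i$ times. This gives a uniform element $(i_1,\dots,i_N)$ of $\mathcal L(N,2k)$, and
\[
\sum_ic_iG_i=c_{i_1}+\dots+c_{i_N}.
\]
The right side is strictly increasing on the poset, so its zero set is an antichain. For $B=\{1,\dots,k\}$ we have $c_i=i-k$, and the zero set is exactly the middle level. By Stanley's theorem this choice maximizes the conditional probability for every $N$, and averaging over $N$ proves \eqref{eq:EM}. The probabilistic formula for $I(\{1,\dots,k\})$ gives the case of equality.
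\end{proof}

The geometric law does not inherit every extremal property of the exponential. By \cite[Theorem 1.2]{GMPP}, the exponential maximizes every Orlicz norm of $X-\E X$ among log-concave variables on $\R$ with a given $M(X)$. The analogous statement on $\Z$, which was not reached there, is false. Let $G$ be geometric with mean $m$, and let $Y$ be the difference of two independent geometric variables with mean $m/2$. Then $M(Y)=M(G)=1/(1+m)$. For $p>2$, as $m\to0$,
\[
\E|Y|^p=m+\big(2^{p-1}-\tfrac32\big)m^2+o(m^2),\qquad\E|G-m|^p=m+(2^p-2-p)m^2+o(m^2).
\]
For $p=5/2$ and small $m$, the first quantity is the larger.

\section{Comparison with Laplace distributions}\label{sec:laplace}

\begin{proof}[Proof of Lemma \ref{lem:kurtosis}]
Let $f$ be the density of $X$, and let $D=X-X'$ with $X'$ an independent copy. Then $|D|$ has a log-concave density $h$ on $[0,\infty)$, and $\E D^2=\E\Ex^2$.

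Suppose that $h$ is not almost everywhere equal to $e^{-x}$. Then $\{h>e^{-x}\}$ is an interval with endpoints $0\le a<b\le\infty$. If $b=\infty$, then $\int_0^\infty(x^2-a^2)(h-e^{-x})\,dx>0$, which contradicts the equality of second moments. So $b<\infty$, and
\[
24-\E D^4=\int_0^\infty(x^2-a^2)(x^2-b^2)\big(e^{-x}-h(x)\big)\,dx>0.
\]
Since $\E D^4=2\E X^4+6$, this gives $\E X^4<9$.

In the remaining case $D$ has the Laplace density $e^{-|x|}/2$, so $\E e^X\,\E e^{-X}=\infty$. After a reflection, $\E e^X=\infty$. The log-concave function $u(x)=e^xf(x)$ is then not integrable at $+\infty$, and hence is non-decreasing. For every $x\ge0$,
\[
\int f(y)e^{-y}u(x+y)\,dy=e^x\int f(y)f(x+y)\,dy=\tfrac12.
\]
The integrand on the left is non-decreasing in $x$ while the integral is constant. Thus $u$ is constant on the interior of the support of $f$, and $X$ is distributed as $Z$.
\end{proof}

The convex domination by Laplace laws in \cite{GMPP} says nothing about oscillating test functions such as $e^{itk}$. To prove Proposition \ref{prop:fourier} we replace it by an identity. For $X$ on $\Z$ with mean $\mu$ and for $u:\Z\to\mathbb C$, write $x_k=k-\mu$ and
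\[
\Delta u(k)=u(k+1)-2u(k)+u(k-1),\qquad Lu(k)=(x_k+1)u(k)-x_ku(k+1).
\]
Thus $Lu(k)$ is the value at $\mu$ of the line through $(k,u(k))$ and $(k+1,u(k+1))$.

A discrete Laplace variable $Y$ that is symmetric about $\mu$ and has variance $2\tau$ satisfies $\E[u(Y)-\tau\Delta u(Y)]=u(\mu)$ for bounded $u$. This is the discrete form of the Stein characterization used by Pike and Ren \cite{PR}. For a log-concave variable, $u(\mu)$ is replaced by an average of the values $Lu(k)$.

\begin{prop}\label{prop:identity}
Let $X$ be log-concave on $\Z$, with finite support and mean $\mu\notin\Z$. There exist $\tau>0$ and a finitely supported integer random variable $W$ such that, for every $u:\Z\to\mathbb C$,
\begin{equation}\label{eq:identity}
\E[u(X)-\tau\Delta u(X)]=\E[Lu(W)].
\end{equation}
\end{prop}

\begin{proof}
Let $p$ be the mass function of $X$ and let $m=\lfloor\mu\rfloor$. Both $p(m)$ and $p(m+1)$ are positive, and $Lp(m)$ is a convex combination of them. Define
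\[
S(k)=\sum_{j>k}x_jp(j),\qquad\tau=\frac{S(m)}{Lp(m)}>0,\qquad H=\tau Lp-S.
\]
Then $H$ has finite support and $H(m)=0$. A direct computation gives
\begin{equation}\label{eq:increment}
H(k)-H(k-1)=x_k\big(p(k)-\tau\Delta p(k)\big).
\end{equation}
We claim that $H\ge0$. Replacing $X$ by $-X$ preserves $\tau$ and changes $H(k)$ into $H(-k-1)$, so it suffices to consider $k>m$.

On the support of $p$ put $q_k=p(k+1)/p(k)$, which is non-increasing in $k$. If $k\ge m$ and $q_k<1$, then $Lp(k)=p(k)(1+x_k(1-q_k))>0$, and
\begin{equation}\label{eq:tail}
S(k)\le p(k)\sum_{j\ge1}(x_k+j)q_k^j=\frac{q_k}{(1-q_k)^2}\,Lp(k).
\end{equation}
Define $\beta\in(0,1)$ by $\beta/(1-\beta)^2=\tau$. Either $q_m\ge1$ or \eqref{eq:tail} applies at $k=m$, and in both cases $q_m\ge\beta$. The same argument for $-X$ gives $q_m\le1/\beta$.

Now let $k>m$. If $p(k)=0$, then $H(k)=0$. If $q_k\le\beta$, then \eqref{eq:tail} gives $H(k)\ge0$. If $q_k>\beta$, then $q_j\in[\beta,1/\beta]$ for all $m\le j\le k$. In that case, for $m<j\le k$,
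\[
\frac{\Delta p(j)}{p(j)}=q_j+\frac1{q_{j-1}}-2\le q_j+\frac1{q_j}-2\le\beta+\frac1\beta-2=\frac1\tau,
\]
and \eqref{eq:increment} gives $H(k)\ge H(m)=0$. This proves the claim.

Put $w(k)=H(k)/(x_k(x_k+1))$. The denominator is positive for $k\ne m$, and $w(m)=0$, so $w\ge0$. Dividing \eqref{eq:increment} by $x_k$ gives
\[
p(k)-\tau\Delta p(k)=(x_k+1)w(k)-x_{k-1}w(k-1).
\]
Multiply by $u(k)$ and sum over $k$ to obtain $\E[u(X)-\tau\Delta u(X)]=\sum_kw(k)Lu(k)$. Taking $u=1$ shows that $w$ is a probability mass function.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fourier}]
The case $v=0$ is trivial. Otherwise we may assume that $X$ has finite support and non-integer mean. Indeed, condition $X$ on $[-N,N]$, and tilt the resulting law by $e^{\delta k}$. These operations preserve log-concavity, and the mean is strictly increasing in $\delta$. The variance and the characteristic function converge to those of $X$ as $\delta\to0$ and then $N\to\infty$.

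Take $\tau$ and $W$ from Proposition \ref{prop:identity}, and put $\xi=W-\mu$ and $c=4\sin^2(t/2)$. For $u(k)=x_k^2$ we have $\Delta u=2$ and $Lu(k)=-x_k(x_k+1)$, so \eqref{eq:identity} gives
\[
\E[\xi(\xi+1)]=2\tau-v.
\]
For $u(k)=e^{itk}$ we have $\Delta u=-cu$ and $|Lu(k)|^2=1+cx_k(x_k+1)$. By \eqref{eq:identity} and the Cauchy--Schwarz inequality,
\[
(1+c\tau)^2\,|\E e^{itX}|^2\le1+c(2\tau-v).
\]
Since $(1+cv)(1+c(2\tau-v))=(1+c\tau)^2-c^2(\tau-v)^2$, we conclude that
\[
(1+cv)\,|\E e^{itX}|^2\le1-\Big(\frac{c(\tau-v)}{1+c\tau}\Big)^2\le1.\qedhere
\]
\end{proof}

\end{document}
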